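\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The degree of the rolled-off passivity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The incremental small gain and passivity theorems each rest on one quadratic supply. We show that the rolled-off passivity theorem does not. For suitable margins, it applies to pairs of causal, time-invariant, single-input single-output systems whose increments are separated by no bounded quadratic form, nor by any homogeneous polynomial up to a prescribed degree. Suppose that the two peak gains are fixed, with product greater than one, and that the small gain and passive alternatives overlap. If the passivity margin $\epsilon$ and small gain margin $\eta$ tend to zero with comparable logarithms, the degree needed in the worst case is asymptotic to $\pi^{-1}\sqrt{8\log(1/\epsilon)\log(1/\eta)}$. At arbitrary rates, this is asymptotically correct within a factor of $\sqrt2$.
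\end{abstract}

\maketitle

\section{Introduction}

The small gain and passivity theorems of Zames \cite{Zames} share a single mechanism. A quadratic functional, the supply, is positive on the trajectories of one system and negative on those of the other, and this keeps the two graphs apart \cite{Safonov}. Allowing dynamics in the functional gives the theory of integral quadratic constraints (IQCs) \cite{MR}. Applying it to differences of trajectories gives finite incremental gain \cite{CKFS}.

Several results combine small gain with passivity. Griggs et al.\ \cite{Griggs} blend the two supplies, and the blend is again quadratic. Chaffey's rolled-off passivity theorem \cite{Chaffey} proceeds differently. Each pair of trajectories may satisfy either a small gain inequality or a passivity inequality, and stability follows from the separation of two Scaled Relative Graphs (SRGs) \cite{RHY,CFS}. The hypothesis is called incremental $(\mu,\gamma)$-dissipativity, but no supply appears in the proof. It is natural to ask whether one is hidden there. Could a multiplier, tailored to the two systems, always do the same job? If not, how far from quadratic must the supply be?

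Earlier work gives reasons to expect a quadratic supply. Quadratic separation is lossless for linear loops \cite{IH}, and the SRG of a linear operator is hyperbolically convex \cite{CFS,Pates}. Circular bounds on scaled graphs are equivalent to static IQCs \cite{dGHE}, and have been extended to hyperbolically convex conic sections \cite{BKAD}. Recent SRG separation theorems \cite{CKS,CKS2} allow arbitrary shapes, but do not decide whether a dynamic multiplier could replace them. On the negative side, Kharitenko \cite{Kharitenko} gives stable Lur'e systems which fail the O'Shea--Zames--Falb test. That result concerns one family of multipliers. Constraints of higher degree have been proposed as an analysis tool by Junnarkar, Seiler and Arcak \cite{JSA}, in the different form of integrals of polynomials.

We show that the rolled-off passivity theorem goes beyond all bounded incremental IQCs, including those with time-varying and noncausal multipliers, and we measure the gap by the degree of a polynomial supply. Fix the two peak gains, with product greater than one, and assume that the two alternatives in the hypothesis overlap. As the passivity and small gain margins vanish, the worst case degree grows as the geometric mean of their logarithms. We find the constant exactly when the logarithms are comparable, and within a factor of $\sqrt2$ otherwise. The upper bounds use a single supply for all systems with given parameters. The lower bounds hold for individual pairs of causal, time-invariant, scalar systems, against every polynomial supply which depends only on the increments. These systems have permanent memory. We also show that if both systems forget their past, a quadratic supply suffices.

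The proof reduces the question to separating two planar regions by a polynomial. Parity obstructions to such separation are known in real algebraic geometry \cite{AAB}, and we quantify ours with the bound of Passare and Rullg{\aa}rd on the area of an amoeba \cite{PR}. One upper bound combines rational approximations of the sign function, an idea of Beigel, Reingold and Spielman \cite{BRS} to which Sherstov gave a converse \cite{Sherstov}. The sharp upper bound borrows the sign pattern of Harnack curves, whose amoebas have maximal area \cite{MiR}, and obtains the coefficients from optimal transport.

Section~\ref{sec:prelim} collects notation and the results we quote. Section~\ref{sec:supply} defines polynomial supplies and gives a graphical test for their existence. The main result, Theorem~\ref{thm:main}, is stated and proved in Section~\ref{sec:theorem}. Section~\ref{sec:example} treats a case in which the least degree is exactly six.

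\section{Preliminaries}\label{sec:prelim}

\subsection{Signals and systems}

Let $L_2$ be the space of real square integrable signals on $[0,\infty)$, with any fixed number of channels. We write $\|u\|_t$ for the norm of $u$ on $[0,t]$, and $\sigma_T$ for the delay by $T$. An operator is time-invariant if it commutes with every $\sigma_T$. The difference of two signals is denoted by $\Delta$.

Following \cite{Chaffey}, $H:L_2\to L_2$ is \emph{$\epsilon$-strongly incrementally $(\mu,\gamma)$-dissipative} if every two input/output trajectories satisfy
\[
\|\Delta y\|\le\mu\|\Delta u\|,
\]
or both of
\[
\ip{\Delta u}{\Delta y}\ge\epsilon\|\Delta u\|^2,\qquad \|\Delta y\|\le\gamma\|\Delta u\|.
\]
The prefix is dropped when $\epsilon=0$. We study the loop
\begin{equation}\label{eq:loop}
y=H_1(e),\qquad e=u-H_2(y).
\end{equation}
The pair $(H_1,H_2)$ is a \emph{rolled-off pair} if $H_1$ is incrementally $(\mu_1,\gamma_1)$-dissipative and $H_2$ is $\epsilon$-strongly incrementally $(\mu_2,\gamma_2)$-dissipative. Throughout, all five parameters are positive and
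\begin{equation}\label{eq:standing}
\mu_1\gamma_2<1,\qquad \mu_2\gamma_1<1,\qquad \gamma_1\gamma_2>1,\qquad \epsilon<\min\{\mu_2,1\}.
\end{equation}
It follows that $\mu_i<\gamma_i$ and $\mu_1\mu_2<1$, so the loop has finite incremental gain by \cite[Thm.~1]{Chaffey}. The third inequality excludes the small gain theorem, and $\epsilon<\mu_2$ says that the two alternatives for $H_2$ overlap. We call $\epsilon$ the \emph{passivity margin}, and define the \emph{small gain margin} $\eta$ by
\[
\eta=\eta_1\eta_2,\qquad \eta_1=1-\mu_2\gamma_1,\qquad \eta_2=1-\mu_1\gamma_2 .
\]

\subsection{Scaled relative graphs}

The increments of the two systems form the subsets
\begin{align*}
\G_1&=\{(H_1(e)-H_1(e'),\;e-e')\mid e,e'\in L_2\},\\
\G_2&=\{(y-y',\;H_2(y')-H_2(y))\mid y,y'\in L_2\}
\end{align*}
of $L_2\times L_2$. To a nonzero pair $(v,w)$ in a real inner product space, we assign the point
\[
\Gamma(v,w)=(X,S)=\frac{\big(2\ip vw,\ \|w\|^2-\|v\|^2\big)}{\|v\|^2+\|w\|^2}
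\]
of the closed unit disc. The images of $\G_1\setminus\{0\}$ and $\G_2\setminus\{0\}$ are the SRGs of $H_1^{-1}$ and $-H_2$, drawn in Beltrami--Klein coordinates.

Let $s_1<s_2<s_3<s_4$ be the values of $(r^2-1)/(r^2+1)$ at $r=\mu_2$, $1/\gamma_1$, $\gamma_2$ and $1/\mu_1$. For a rolled-off pair, the two SRGs lie respectively in the subsets
\begin{align*}
A&=\{S\ge s_4\}\cup\{X\ge0,\ S\ge s_2\},\\
B&=\{S\le s_1\}\cup\{X\le-\epsilon(1-S),\ S\le s_3\}
\end{align*}
of the disc. These regions are separated by a majority vote. Choose any
\begin{equation}\label{eq:gaps}
c\in(-\epsilon(1-s_3),0),\qquad a\in(s_1,s_2),\qquad b\in(s_3,s_4),
\end{equation}
and put
\begin{equation}\label{eq:votes}
q=(q_0,q_1,q_2)=(X-c,\ S-a,\ S-b).
\end{equation}
At least two of the $q_i$ are positive at each point of $A$, and at least two are negative at each point of $B$. Here $q_0$ is a passivity test, while $q_1$ and $q_2$ are gain tests. The intervals in \eqref{eq:gaps} have lengths comparable to $\epsilon$, $\eta_1$ and $\eta_2$, with constants depending only on $\gamma_1,\gamma_2$.

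\subsection{Three quoted results}

The \emph{amoeba} of a polynomial $f$ in two variables is the set of points $(\log|x_0|,\log|x_1|)$, where $x_0,x_1\in\C\setminus\{0\}$ and $f(x_0,x_1)=0$.

\begin{proposition}[Passare and Rullg{\aa}rd \cite{PR}]\label{prop:amoeba}
The amoeba of a nonzero polynomial has area at most $\pi^2$ times that of its Newton polygon. For a polynomial of degree at most $d$, the area is therefore at most $\pi^2d^2/2$.
\end{proposition}

Let $\Sigma$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. The next statement is interior regularity of optimal transport, for uniform densities and the convex target $\Sigma$.

\begin{proposition}[Caffarelli \cite{Caffarelli}, see also \cite{DPF}]\label{prop:transport}
For any bounded domain $U\subset\R^2$, there is a convex function $\phi$ on $\R^2$, smooth on $U$, such that $\nabla\phi(U)\subseteq\Sigma$ and $\det\nabla^2\phi=1/(2\operatorname{area}U)$ on $U$.
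\end{proposition}

Let $\varrho(k)=\frac\pi2K(\sqrt{1-k^2})/K(k)$, where $K$ is the complete elliptic integral of the first kind. This is a decreasing bijection from $(0,1)$ to $(0,\infty)$, with $\varrho(k)<\log(4/k)$. The identities $\varrho(2\sqrt\ell/(1+\ell))=\varrho(\ell)/2$ and $\varrho(k)\varrho((1-k)/(1+k))=\pi^2/2$ \cite[Ch.~5]{AVV} give
\begin{equation}\label{eq:modulus}
\varrho(\ell)\,\varrho(r^2)=\pi^2\quad\text{for}\quad r=\frac{1-\sqrt\ell}{1+\sqrt\ell}.
\end{equation}

\begin{proposition}[Zolotarev, see {\cite[Ch.~9]{Akhiezer}}]\label{prop:zolotarev}
Let $n$ be odd, $0<k<1$ and $\varrho(\ell)=\varrho(k)/n$. There is a function $Z(x)=xf(x^2)/g(x^2)$, where $f$ and $g$ are polynomials of degree $(n-1)/2$ with positive coefficients, such that $Z\le1$ on $[0,1]$ and $Z\ge\ell$ on $[k,\infty)$.
\end{proposition}

\section{Polynomial supplies}\label{sec:supply}

In this section, we define supplies of higher degree, and reduce their existence to a question about $A$ and $B$.

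\begin{definition}
A \emph{supply of degree $2d$} is a function $P(g)=\Pi(g,\dots,g)$, where $\Pi$ is a bounded real $2d$-linear form on $L_2\times L_2$. It \emph{certifies} $(H_1,H_2)$ if, for some $\alpha>0$,
\[
P(g)\ge\alpha\|g\|^{2d}\ \text{ on }\G_1,\qquad P(g)\le-\alpha\|g\|^{2d}\ \text{ on }\G_2 .
\]
\end{definition}

Odd degrees are of no use, as $\G_i=-\G_i$. Multiplying by $\|g\|^2$ raises the degree of a certificate. It is enough for one inequality to hold with $\alpha>0$ and the other with $\alpha=0$, since a small multiple of $\|g\|^{2d}$ can then be added or subtracted. The case $d=1$ thus contains the separation condition of every incremental IQC with a bounded multiplier.

A certificate bounds the incremental gain in the usual way. Two solutions of \eqref{eq:loop} give $g_1=(\Delta y,\Delta e)\in\G_1$ and $g_2=g_1-(0,\Delta u)\in\G_2$. With $\rho=\max_i\|g_i\|$,
\[
\alpha\rho^{2d}\le P(g_1)-P(g_2)\le2d\|\Pi\|\rho^{2d-1}\|\Delta u\|,
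\]
so $\|\Delta y\|\le(2d\|\Pi\|/\alpha)\|\Delta u\|$.

A supply can see time, frequency and the sign of a phase shift, all of which the SRG discards. To show that this does not help in the worst case, we construct one system which imitates any finite list of gains and phases.

\begin{lemma}\label{lem:system}
Let $0\le\epsilon<\mu<\gamma$, and let $z_1,\dots,z_k$ belong to the union of
\[
\D_1=\{z\in\C\mid |z|<\mu\},\qquad \D_2=\{z\in\C\mid |z|<\gamma,\ \operatorname{Re}z>\epsilon\}.
\]
There are a causal, time-invariant, $\epsilon$-strongly incrementally $(\mu,\gamma)$-dissipative operator $H$ on scalar signals, inputs $u_i$, and stable LTI systems $G_i$ with continuous frequency responses and $G_i(j)=z_i$, such that
\begin{equation}\label{eq:imitate}
H(u_i+v)-H(u_i)=G_iv
\end{equation}
whenever $v$ vanishes on $[0,2]$ and is sufficiently small in $L_2\cap L_\infty$.
\end{lemma}

\begin{proof}
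\emph{The filters.} Fix a real $z_0\in(\epsilon,\mu)$. Give each index $i\ge1$ a type, $1$ or $2$, such that $z_i$ lies in the corresponding set $\D_1$ or $\D_2$. Let $\psi$ map the unit disc conformally onto that set, with $\psi(0)=z_0$ and $\psi'(0)>0$. By symmetry, $\psi$ is real on the real axis. Write $\psi^{-1}(z_i)=\rho e^{-j\vartheta}$ with $\rho,\vartheta\ge0$, and put
\[
G_i(s)=\psi\Big(\rho e^{-\vartheta s}\frac{2s}{(s+1)^2}\Big),\qquad F_i=G_i-z_0 .
\]
Then $G_i(j)=z_i$ and $F_i\in H_2\cap H_\infty$, so $F_i$ is causal and bounded from $L_2$ to both $L_2$ and $L_\infty$. Each frequency response stays in a compact subset of $\D_1$ or $\D_2$. Hence, for some $\theta>0$, the filters $G_i$ of the two types satisfy, respectively,
\begin{align}
&\|G\|\le\mu-\theta,\label{eq:type1}\\
&\|G\|\le\gamma-\theta\quad\text{and}\quad\ip v{Gv}\ge(\epsilon+\theta)\|v\|^2\ \text{ for all }v,\label{eq:type2}
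\end{align}
and $G_0=z_0I$ satisfies both.

\emph{The system.} Choose Lipschitz functions $\chi_i:\R\to[0,1]$ with disjoint supports, lying in $(0,\frac12)$ for type $1$ and in $(-\frac12,0)$ for type $2$, such that $\chi_i=1$ near some point $\xi_i$. Let $0<\delta<1$, $R=e^{2/\delta}$ and $M\ge2R$. Choose an even $C^1$ function $\kappa:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-R,R)$, with $|\kappa'(x)|\le\delta/\max\{1,|x|\}$. For an input $u$ with positive and negative parts $u^\pm$, define
\begin{gather*}
\bar u=\kappa(u)u,\qquad r(t)=\|\bar u\|_t,\qquad m=\kappa(u)\kappa(Rr),\\
\xi(t)=\operatorname{median}\big\{0,\ \|u^+\|_t/M-1,\ 1-\|u^-\|_t/M\big\},\\
\Phi_\xi=\sum_{i\ge1}\chi_i(\xi)\,F_i\,\chi_i(\xi),\qquad H(u)=z_0u+m\,\Phi_\xi(mu).
\end{gather*}
Signals act here by pointwise multiplication. The operator $H$ is causal and time-invariant.

The signal $\xi$ records a race between two nondecreasing quantities. It is positive only if $\|u^+\|_t>M>\|u^-\|_t$, and negative only if both inequalities are reversed. It therefore never takes both signs, and \emph{for each input, $\Phi_\xi$ contains filters of one type only}. We also have
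\[
\|mu\|^2=\int\kappa(Rr)^2\,d(r^2)\le1 .
\]
There is a constant $C_F$, independent of $\delta$, $M$ and the input, which bounds the norms of $\Phi_\xi$ from $L_2$ to $L_2$ and to $L_\infty$, and for which $\|\Phi_\xi-\Phi_{\xi'}\|\le C_F\|\xi-\xi'\|_\infty$.

\emph{Dissipativity.} Take two inputs $u,u'$. Freeze $\Phi=\Phi_\xi$ at the value given by $u$, and let $J$ be the operator obtained from $H$ by using this $\Phi$ for every input. As $\|\xi-\xi'\|_\infty\le\|u-u'\|/M$,
\begin{equation}\label{eq:freeze}
H(u)=J(u),\qquad \|H(u')-J(u')\|\le C_F\|u-u'\|/M .
\end{equation}
By dominated convergence, $J$ is continuously differentiable along the segment from $u'$ to $u$. Put $v=u-u'$. For the following estimates only, let $u$ denote a point of this segment, and let a dot denote the derivative in the direction $v$. Then
\begin{equation}\label{eq:derivative}
\dot J=(z_0I+m\Phi m)v+m\Phi(\dot mu)+\dot m\,\Phi(mu).
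\end{equation}
The map $x\mapsto\kappa(x)x$ is $2$-Lipschitz, so
\[
|\dot m|\le\frac{\delta|v|}{\max\{1,|u|\}}+2\delta\|v\|\,\kappa(u)\,\omega,\qquad
\omega=\frac{\mathbf 1_{\{r<1\}}}{\max\{1/R,r\}}.
\]
Changing variables to $r^2$ gives $\|\omega\bar u\|^2\le1+2\log R\le5/\delta$. The weight $\omega^2$ is nonincreasing in time, and so is a superposition of indicators of initial intervals. Causality of $\Phi$ then gives $\|\omega\Phi(mu)\|\le C_F\|\omega mu\|\le C_F\|\omega\bar u\|$. Together with $\|\Phi(mu)\|_\infty\le C_F$, this yields
\[
\|\dot mu\|\le6\sqrt\delta\,\|v\|,\qquad \|\dot m\,\Phi(mu)\|\le6C_F\sqrt\delta\,\|v\| .
\]
For the first term of \eqref{eq:derivative}, set $m_i=m\chi_i(\xi)$ and $m_0=(1-\sum_{i\ge1}m_i^2)^{1/2}$. Then
\[
z_0I+m\Phi m=\sum_{i\ge0}m_iG_im_i,
\]
and $v\mapsto(m_iv)_{i\ge0}$ is an isometry. This operator therefore satisfies \eqref{eq:type1} along the whole segment, or \eqref{eq:type2} along the whole segment. Both conditions are convex. Integrating \eqref{eq:derivative} and using \eqref{eq:freeze}, we obtain, for the original inputs,
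\[
\|H(u)-H(u')-Gv\|\le C_F(12\sqrt\delta+1/M)\|v\|,
\]
where $G$ satisfies \eqref{eq:type1} or \eqref{eq:type2}. Choose $\delta$, and then $M$, so that the right hand side is at most $\theta\|v\|$. This proves dissipativity.

\emph{Imitation.} Let $u_i$ equal $M(1+\xi_i)$ on $[0,1]$, $-M(1-\xi_i)$ on $(1,2]$, and zero afterwards. For the input $u_i+v$ with $v$ small, we have $m=0$ on $[0,2]$, and $m=\chi_i(\xi)=1$ afterwards. This gives \eqref{eq:imitate}.
\end{proof}

For signals with several channels, we apply $H$ to the first and the gain $z_0$ to the others. This preserves dissipativity, because $z_0I$ satisfies both alternatives. We can now give the graphical test.

\begin{lemma}\label{lem:test}
Assume \eqref{eq:standing}, and let $d\ge1$.
\begin{enumerate}
\item If a polynomial of degree at most $d$ is positive on $A$ and negative on $B$, then a single supply of degree $2d$ certifies every rolled-off pair.
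\item If no nonzero polynomial of degree at most $d$ is nonnegative on $A$ and nonpositive on $B$, then some causal, time-invariant rolled-off pair is certified by no supply of degree at most $2d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, let $p$ be the polynomial, and take $P(g)=\|g\|^{2d}p(\Gamma(g))$. This is a form of degree $d$ in $\|v\|^2$, $\ip vw$ and $\|w\|^2$. Compactness of $A$ and $B$ provides $\alpha$.

For the second, regard $\C$ as a real plane. As $z$ ranges over $\D_1\cup\D_2$, with the parameters of $H_1$, the points $\Gamma(z,1)$ are dense in $A$. With the parameters of $H_2$, the points $\Gamma(1,-z)$ are dense in $B$. Each nonzero polynomial of degree at most $d$ has strictly the wrong sign at one of these points. The unit sphere of such polynomials is compact, so finitely many points suffice for all of them. Let $\mathcal Z_1,\mathcal Z_2$ be the corresponding sets of $z$, closed under conjugation, and construct $H_1,H_2$ from them by Lemma~\ref{lem:system}.

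Suppose that a supply $P$ of degree $2d$ certifies this pair. For $\zeta\in\C$, let $V_T\zeta$ be the signal equal to $\sqrt{2/T}\operatorname{Re}(\zeta e^{jt})$ on $(2,2+T]$, and zero elsewhere. As $T\to\infty$, we have $\|V_T\zeta\|\to|\zeta|$ and, by Plancherel's theorem, $\|G_iV_T\zeta-V_T(z_i\zeta)\|\to0$. The forms $P(V_T\zeta_1,V_T\zeta_2)$ on $\C^2$ have bounded coefficients, so they converge along a subsequence to a form $P_\infty$. By \eqref{eq:imitate} and homogeneity, for every $\zeta\neq0$,
\[
P_\infty(z\zeta,\zeta)>0\quad(z\in\mathcal Z_1),\qquad P_\infty(\zeta,-z\zeta)<0\quad(z\in\mathcal Z_2).
\]
These inequalities survive averaging over all rotations and reflections of $\C$, applied to both arguments at once. Rotation invariance makes the average a form of degree $d$ in $|\zeta_1|^2$, $|\zeta_2|^2$ and the real and imaginary parts of $\bar\zeta_1\zeta_2$. Reflection invariance makes it even in the imaginary part, whose square is $|\zeta_1|^2|\zeta_2|^2-(\operatorname{Re}\bar\zeta_1\zeta_2)^2$. The average thus equals $(|\zeta_1|^2+|\zeta_2|^2)^dp(\Gamma(\zeta_1,\zeta_2))$, with $\deg p\le d$. This $p$ has the correct sign at all the chosen points, a contradiction.
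\end{proof}

The system of Lemma~\ref{lem:system} remembers its past for ever, and some memory of this kind is necessary. Say that $H$ \emph{forgets} if, for all $u,v\in L_2$,
\[
\|H(u+\sigma_Tv)-H(u)-\sigma_TH(v)\|\to0\quad\text{as }T\to\infty .
\]
This holds for bounded LTI systems and static Lipschitz maps which fix zero, and for their sums and cascades. In particular, it holds for the feedback example of \cite{Chaffey}. The following observation applies the shift argument of Megretski and Treil \cite{MT}.

\begin{proposition}\label{prop:forget}
If both systems of a rolled-off pair forget, the pair is certified by a linear combination of $\|v\|^2$, $\ip vw$ and $\|w\|^2$.
\end{proposition}

\begin{proof}
Let $g,g'\in\G_i$. The distance from $g+\sigma_Tg'$ to $\G_i$ tends to zero. Since $\sigma_Tg'\to0$ weakly, the $2\times2$ Gram matrix of $g+\sigma_Tg'$ tends to the sum of those of $g$ and $g'$. The closure of the set of Gram matrices of $\G_i$ is therefore closed under addition. Taking positive integer combinations and normalizing the trace shows that the closure of $\Gamma(\G_i\setminus\{0\})$ is convex. These two compact convex sets lie in $A$ and $B$, so a line strictly separates them. Multiplying its equation by $\|g\|^2$ gives the supply.
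\end{proof}

\section{A degree theorem}\label{sec:theorem}

Let $N$ be the least even number such that every rolled-off pair with the given parameters is certified by a supply of degree $N$. The supply may depend on the pair.

\begin{theorem}\label{thm:main}
Fix $\gamma_1,\gamma_2$, let the other parameters satisfy \eqref{eq:standing}, and put
\[
\Lambda=\frac1\pi\sqrt{8\log\frac1\epsilon\,\log\frac1\eta}\,.
\]
\begin{enumerate}
\item If $\mu_1,\mu_2$ are fixed and $\epsilon\to0$, then $N$ lies between two positive multiples of $\sqrt{\log(1/\epsilon)}$.
\item If $\epsilon\to0$ and $\eta\to0$, then $1-o(1)\le N/\Lambda\le\sqrt2+o(1)$.
\item If, in addition to the hypothesis of statement~2, $\log\eta/\log\epsilon$ stays in a compact subset of $(0,\infty)$, then $N/\Lambda\to1$.
\end{enumerate}
The upper bounds are achieved by one polynomial in $\|v\|^2$, $\ip vw$ and $\|w\|^2$, common to all pairs with the given parameters. The lower bounds hold even if only causal, time-invariant pairs are considered.
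\end{theorem}

Statement~1 shows that no fixed degree covers all passivity margins, however small the positive gains $\mu_1$ and $\mu_2$ are. When $\eta_1=\eta_2=\epsilon$, statement~3 reads $N\sim(4/\pi)\log(1/\epsilon)$.

The lower bound comes from showing that the amoeba of a separating polynomial covers a region of area about $\log(1/\epsilon)\log(1/\eta)$. To match it, we need a polynomial which computes the majority of three signs over a region of almost the greatest area that Proposition~\ref{prop:amoeba} allows. Locally, this polynomial will be the sum in the next lemma. The lemma is de Bruijn's positivity of smoothed Wigner distributions \cite{deBruijn}, in the case of a Dirac comb. We include a direct proof.

\begin{lemma}\label{lem:theta}
Let $Q$ be a positive definite $2\times2$ matrix with $\det Q<\pi^2$. Then, for all $\nu\in\R^2$,
\[
\Theta_Q(\nu)=\sum_{k\in\mathbb Z^2}(-1)^{k_0k_1}e^{-\frac12(k-\nu)^\top Q(k-\nu)}>0 .
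\]
\end{lemma}

\begin{proof}
First suppose that $\det Q=\pi^2$, and write $x^\top Qx=\alpha x_0^2+\beta(x_1+\rho x_0)^2$, where $\alpha\beta=\pi^2$. Poisson summation in $k_1$ gives
\[
\Theta_Q(\nu)=\sqrt{\frac{2\pi}\beta}\sum_{k_0\equiv l\ (\mathrm{mod}\ 2)}
e^{-\frac\alpha2((k_0-\nu_0)^2+l^2)}\,e^{j\pi l(\nu_1-\rho(k_0-\nu_0))}.
\]
Substituting $k_0-\nu_0=h+h'$ and $l=h-h'$, with $h,h'\in\mathbb Z-\nu_0/2$, we find
\[
\Theta_Q(\nu)=\sqrt{\frac{2\pi}\beta}\,\Big|\sum_he^{-(\alpha+j\pi\rho)h^2+j\pi\nu_1h}\Big|^2 .
\]
This is nonnegative and not identically zero. If $\det Q<\pi^2$, then $Q=tQ_0$ with $t<1$ and $\det Q_0=\pi^2$. In this case $\Theta_Q$ is the convolution of $\Theta_{Q_0}$ with a strictly positive Gaussian, and so is strictly positive.
\end{proof}

For $q\in\R^3$ with nonzero entries, let $\operatorname{maj}(q)$ be the sign shared by at least two entries, and let $\operatorname{Log}q=(\log|q_0/q_2|,\log|q_1/q_2|)$. For a polynomial $p$, let $\bar p(q)$ be the sum of the absolute values of its terms at $q$.

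\begin{lemma}\label{lem:majority}
Let $\Omega\subset\R^2$ be compact and connected, with area less than $\pi^2/2$. There are $c_0>0$ and, for all large odd $d$, nonzero forms $p_d$ of degree $d$ such that
\[
\operatorname{maj}(q)\,p_d(q)\ge c_0\,\bar p_d(q)\quad\text{whenever }\operatorname{Log}q\in d\Omega .
\]
Moreover, halving any one entry of such a $q$ multiplies $\bar p_d(q)$ by a factor which tends to zero, uniformly, as $d\to\infty$.
\end{lemma}

\begin{proof}
Choose a bounded domain $U\supset\Omega$ of area less than $\pi^2/2$, and take $\phi$ from Proposition~\ref{prop:transport}. Define the convex function $\phi^*(x)=\sup_{\tau\in U}(x\cdot\tau-\phi(\tau))$. As $\nabla\phi$ is a local diffeomorphism on $U$, the set $\nabla\phi(\Omega)$ is a compact subset of the interior of $\Sigma$. Near it $\phi^*$ is smooth, and its Hessian at $\nabla\phi(\tau)$ is $Q_\tau=(\nabla^2\phi(\tau))^{-1}$. Note that $\det Q_\tau=2\operatorname{area}U<\pi^2$. Put
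\[
p_d(q)=\sum_{k\in\mathbb Z^2\cap d\Sigma}(-1)^{k_0k_1}e^{-d^2\phi^*(k/d)}\,q_0^{k_0}q_1^{k_1}q_2^{d-k_0-k_1}.
\]
Since $d$ is odd, we may scale $q$ so that $q_2=1$. Write $\operatorname{Log}q=d\tau$ and $\nu=d\nabla\phi(\tau)$. After division by $e^{d^2\phi(\tau)}$, the term with index $k$ has absolute value
\[
t_k=e^{-d^2D(k/d)},\qquad D(x)=\phi^*(x)+\phi(\tau)-x\cdot\tau .
\]
Set $t_k=0$ outside $d\Sigma$. The convex function $D$ has its minimum, zero, at $\nu/d$, with Hessian $Q_\tau$. Taylor's theorem, convexity and boundedness of $\Sigma$ give $D(x)\ge c_1|x-\nu/d|^2$ on $\Sigma$, with $c_1>0$ independent of $\tau\in\Omega$. Hence $t_k\le e^{-c_1|k-\nu|^2}$. Using this for large $|k-\nu|$, and Taylor's theorem for bounded $|k-\nu|$, we obtain
\begin{equation}\label{eq:laplace}
\sum_{k\in\mathbb Z^2}\Big|t_k-e^{-\frac12(k-\nu)^\top Q_\tau(k-\nu)}\Big|\to0,\quad\text{uniformly in }\tau\in\Omega .
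\end{equation}

Let $q_0$ and $q_1$ have signs $(-1)^{i_0}$ and $(-1)^{i_1}$, with $i_0,i_1\in\{0,1\}$. Then $\operatorname{maj}(q)=(-1)^{i_0i_1}$, and the term with index $k$ has sign $\operatorname{maj}(q)(-1)^{(k_0+i_1)(k_1+i_0)}$. By \eqref{eq:laplace},
\[
e^{-d^2\phi(\tau)}\operatorname{maj}(q)\,p_d(q)=\Theta_{Q_\tau}(\nu+(i_1,i_0))+o(1).
\]
The function $\Theta_Q(\nu)$ is jointly continuous, and $2\mathbb Z^2$-periodic in $\nu$. By Lemma~\ref{lem:theta} and compactness, the right hand side has a positive lower bound for large $d$. The sum $\sum t_k$ is bounded above and away from zero, which proves the first claim.

Finally, $\nu$ is at distance at least a fixed multiple of $d$ from the boundary of $d\Sigma$. All but a vanishing fraction of $\sum t_k$ thus comes from terms whose three exponents all exceed a fixed multiple of $d$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
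We use Lemma~\ref{lem:test} throughout. Constants denoted by $C$ depend only on $\gamma_1,\gamma_2$.

By matching cross ratios, a real M\"obius map sends $(s_1,s_2,s_3,s_4)$ to $(-k,k,1,-1)$ for some $k\in(0,1)$. Its zero $a$ and pole $b$ satisfy \eqref{eq:gaps}. Thus $\lambda(S)=(S-a)/(b-S)$ takes values $-\lambda_-,\lambda_-,\lambda_+,-\lambda_+$ at these four points, where
\[
\lambda_-=\frac{s_2-s_1}{2b-s_1-s_2}<1<\lambda_+=\frac{s_3+s_4-2a}{s_4-s_3}.
\]
It follows that
\begin{equation}\label{eq:range}
\big|\log(\lambda_+/\lambda_-)-\log(1/\eta)\big|\le C .
\end{equation}

\emph{The lower bounds.} Let $p\ne0$ have degree at most $d$, with $p\ge0$ on $A$ and $p\le0$ on $B$. The projective change of variables $(x_0,x_1)=(X,S-a)/(b-S)$ gives a nonzero polynomial
\[
f(x_0,x_1)=(1+x_1)^d\,p\Big(\frac{(b-a)x_0}{1+x_1},\ \frac{a+bx_1}{1+x_1}\Big)
\]
of degree at most $d$. Let $x_0>0$ and $x_1\in[\lambda_-,\lambda_+]\setminus\{1\}$. The points $(\pm x_0,x_1)$ correspond to $(\pm X,S)$, with $S\in[s_2,s_3]$. The points $(\pm x_0,-x_1)$ correspond to $(\pm X',S')$, with $S'\notin(s_1,s_4)$ and
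\begin{equation}\label{eq:partner}
X'=\frac{1+x_1}{1-x_1}X,\qquad S-S'=\frac{2(b-a)x_1}{1-x_1^2}.
\end{equation}
Suppose that $X\ge2\epsilon$ and that all four points lie in the disc. Then $(X,S)\in A$ and $(-X,S)\in B$, while $(\pm X',S')$ lie in the same region. Hence
\begin{equation}\label{eq:signs}
f(x_0,x_1)f(-x_0,x_1)\le0\le f(x_0,-x_1)f(-x_0,-x_1).
\end{equation}
We claim that $(\log x_0,\log x_1)$ belongs to the amoeba of $f$. If not, the argument principle shows that the number $n$ of zeros of $f(\cdot,\zeta)$ in the disc of radius $x_0$ is the same for all $|\zeta|=x_1$. For $\zeta=\pm x_1$ the nonreal zeros come in conjugate pairs. Both products in \eqref{eq:signs} would then be nonzero, with sign $(-1)^n$, which is impossible.

Since $[s_2,s_3]$ is a fixed compact subset of $(-1,1)$, \eqref{eq:partner} shows that the four points lie in the disc whenever $|\log x_1|\ge C$ and $X\le1/C$. For fixed $x_1$, the difference $\log x_0-\log X$ is constant. Proposition~\ref{prop:amoeba} and \eqref{eq:range} now give, for small $\epsilon$ and $\eta$,
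\[
\frac{\pi^2d^2}2\ge\Big(\log\frac1\epsilon-C\Big)\Big(\log\frac1\eta-C\Big).
\]
Thus $N\ge(1-o(1))\Lambda$. If instead $\mu_1,\mu_2$ are fixed, let $x_1$ range over a short interval beginning at $\lambda_-$. Then $S'$ stays close to $s_1\in(-1,1)$, and the four points lie in the disc for all $X$ below a fixed positive number. The same argument bounds $d^2$ below by a positive multiple of $\log(1/\epsilon)$.

\emph{The upper bounds in statements 1 and 2.} Keep $a$ and $b$, take $c=-\epsilon(1-s_3)/2$, and define $q$ by \eqref{eq:votes}. Put $k_0=|c|/2$ and $k_1=\lambda_-/\lambda_+$, and let $n$ be the least odd integer with $\pi^2n^2>\varrho(k_0)\varrho(k_1)$. Proposition~\ref{prop:zolotarev} gives functions $Z_0,Z_1$ and numbers $\ell_0,\ell_1$ with $\varrho(\ell_0)\varrho(\ell_1)<\pi^2$. By \eqref{eq:modulus},
\[
\sqrt{\ell_0}>r,\qquad\text{where }r=\frac{1-\sqrt{\ell_1}}{1+\sqrt{\ell_1}}.
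\]
Let $W=Z_0(q_0/2)/\sqrt{\ell_0}$. On the disc, $W$ has the sign of $q_0$ and $|W|<1/r$. Also, $|W|>r$ whenever $|q_0|\ge|c|$.

As $\lambda=-q_1/q_2$, we may write $Z_1(\lambda/\lambda_+)/\sqrt{\ell_1}=-Y_1/Y_2$, where $Y_1,Y_2$ are polynomials in $S$, of degree at most $n$, with the signs of $q_1,q_2$. The bounds on $Z_1$ give
\[
\sqrt{\ell_1}\,|Y_2|\le|Y_1|\ \text{ if }S\notin(s_1,s_2),\qquad
\sqrt{\ell_1}\,|Y_1|\le|Y_2|\ \text{ if }S\notin(s_3,s_4).
\]
Consider the blend
\[
E=(1+W)Y_1+(1-W)Y_2 .
\]
If $S\ge s_4$ or $S\le s_1$, then $Y_1$ and $Y_2$ have a common sign and $|Y_1-Y_2|\le r|Y_1+Y_2|$, so $E$ has that sign. At the other points of $A$, we have $Y_1>0$ and $r<W<1/r$. Then $|1-W|<\sqrt{\ell_1}(1+W)$, so $E>0$. At the other points of $B$, we have $Y_2<0$ and $r<-W<1/r$, so $E<0$ in the same way. Clearing the positive denominator of $W$ gives a separating polynomial of degree at most $2n$. Therefore
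\[
N\le4n\le\frac4\pi\sqrt{\log\frac C\epsilon\,\log\frac C\eta}+8,
\]
which completes statements 1 and 2.

\emph{The upper bound in statement 3.} Fix $\delta>0$, and let $d$ be the least odd integer with $2d\ge(1+\delta)\Lambda$. By hypothesis, the vectors
\[
d^{-1}\big(\log(1/\epsilon),\ \log(1/\eta_1),\ \log(1/\eta_2)\big)
\]
are bounded. It suffices to prove that $N\le2d$ eventually, along any sequence on which they converge, say to $(l_0,l_1,l_2)$. The set
\[
\{\tau\in\R^2\mid -l_1\le\tau_1\le l_2,\ \ -l_0\le\tau_0-\max\{\tau_1,0\}\le0\}
\]
has area $l_0(l_1+l_2)=\pi^2/(2(1+\delta)^2)$. Let $\Omega$ be a compact connected neighbourhood of it, with area less than $\pi^2/2$, and take $p_d$ from Lemma~\ref{lem:majority}.

That lemma gives no information on the sign of $p_d$ where an entry of $q$ is very small, so we use several versions of $q$. Let each of $a,b,c$ now range over the two points which trisect its interval in \eqref{eq:gaps}. This gives eight vectors $q$ of the form \eqref{eq:votes}. Let $p(X,S)$ be the sum of the eight values $p_d(q)$.

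Fix a point of $A$, and let $q^*$ be a vector among the eight for which each entry has the larger of its two possible moduli. Then
\[
|q_0^*|\ge\epsilon/C,\qquad |q_1^*|\ge\eta_1/C,\qquad |q_2^*|\ge\eta_2/C .
\]
All eight vectors satisfy $|q_i|\le3$ and $\max\{|q_1|,|q_2|\}\ge(s_3-s_2)/2$. Hence, for large $d$, each of them with $|q_i|\ge|q_i^*|/2$ for all $i$ has $\operatorname{Log}q\in d\Omega$. Such a vector has $\operatorname{maj}(q)=1$, and so $p_d(q)\ge c_0\bar p_d(q)$. For each remaining vector, monotonicity of $\bar p_d$ in the moduli and the second claim of Lemma~\ref{lem:majority} give $|p_d(q)|\le o(1)\,\bar p_d(q^*)$. Thus
\[
p\ge(c_0-o(1))\,\bar p_d(q^*)>0,
\]
with $o(1)$ uniform over $A$. The same argument gives $p<0$ on $B$. Hence $N\le2d$, and letting $\delta\to0$ completes the proof.
\end{proof}

\section{Feedback example}\label{sec:example}

\begin{example}
Quadratic supplies can fail well before the margins are small. Take
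\[
\mu_1=\mu_2=\tfrac14,\qquad \gamma_1=\gamma_2=2,\qquad \epsilon=\tfrac15 .
\]
We show that $N=6$. Consider the supply
\[
P(v,w)=\big(\|w\|^2-\|v\|^2\big)^3+\|v\|^2\|w\|^2\big(44\ip vw+2\|v\|^2\big).
\]
It has the correct sign if exactly one of $v,w$ is zero. Otherwise, normalize $\|v\|=1$, and put $x=\ip vw$ and $s=\|w\|^2$, so that $x^2\le s$. In these coordinates,
\[
A=\{s\ge16\}\cup\{x\ge0,\ s\ge\tfrac14\},\qquad
B=\{s\le\tfrac1{16}\}\cup\{x\le-\tfrac15,\ s\le4\},
\]
and $P/s=(s-1)^3/s+44x+2$. The first term is increasing in $s$. On the four pieces, in the order listed, $P/s$ is respectively
\begin{align*}
&\ge\sqrt s\big((\tfrac{15}4)^3-44\big)+2>0, &&\ge-\tfrac{27}{16}+2>0,\\
&\le-\tfrac{3375}{256}+11+2<0, &&\le\tfrac{27}4-\tfrac{44}5+2<0 .
\end{align*}
So $P$ certifies every rolled-off pair with these parameters.

On the other hand, the points of the line $s=1-8x$ with $x=0.12$, $0.05$, $-0.25$ and $-2$ lie in the interiors of $B$, $A$, $B$ and $A$. A nonzero polynomial which is nonnegative on $A$ and nonpositive on $B$ must therefore change sign three times along some nearby line, and has degree at least three. The change of coordinates is projective, so the same bound holds in $(X,S)$. By Lemma~\ref{lem:test}, there is a causal, time-invariant, single-input single-output pair with these parameters which has no quadratic or quartic certificate.
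\end{example}

\section{Conclusions}

The rolled-off passivity theorem takes a majority vote between one passivity test and two gain tests. When both systems forget their past, the vote can be replaced by a quadratic supply. In general it cannot, even with dynamic, time-varying or noncausal multipliers. Under \eqref{eq:standing}, with fixed peak gains, Theorem~\ref{thm:main} shows that the necessary degree grows as the geometric mean of the logarithms of the two vanishing margins.

The constant has been determined when those logarithms are comparable. At other rates, a factor of $\sqrt2$ remains between our bounds. The lower bounds concern supplies which are functions of the increments alone, and do not address supplies which also depend on the underlying trajectories.

\end{document}
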